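# NAP: a Method of Finding Stationary Points of ReLU Networks in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for training ReLU networks usually say that an average of nearby gradients is small. They do not say that any nearby point is almost stationary, and that stronger goal needs exponentially many queries for general Lipschitz functions. This paper reaches the stronger goal for ReLU networks in which every neuron receives a small random offset, drawn once and then frozen. We develop a first-order method, *nested anchored perturbation* (NAP), that gets close to a point where no direction has slope below $-\varepsilon$. It applies to any architecture and any data. Its running time is quasi-polynomial in the size, the Lipschitz constants, the inverse accuracy and the inverse noise level. For one hidden layer, a variant outputs such a point itself in polynomial time. Without the offsets, the task is NP-hard already for a single neuron.

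## 1 Introduction

Training a ReLU network means minimizing a function that is neither convex nor smooth. For smooth nonconvex functions, gradient descent finds a point with a small gradient in polynomially many steps. No comparable statement is available for general ReLU networks.

Most finite-time results use Goldstein stationarity, which asks that some convex combination of gradients in a $\delta$-ball be small [26]. This can hold when every point of the ball has a steep descent direction.

A closer analogue of the smooth guarantee is *near-approximate stationarity*: the output should lie within $\delta$ of a point with a subgradient of norm at most $\varepsilon$. Kornowski and Shamir [17] showed that for general Lipschitz functions this takes exponentially many oracle queries. Their result leaves open whether the structure of a network can be used to do better. To our knowledge, no subexponential bound was known for general ReLU networks, either in the worst case or after a random perturbation.

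We answer this question in the smoothed model. The starting point is the *perturbed local embedding* of Chen, Jin, Sun and Yin [4], who add a random neuron to every layer of a federated model. They average over this noise to obtain a smooth objective. We freeze one draw instead. The objective then keeps all of its kinks, but the kinks are in general position. The difficulty is that they still have exponentially many near-intersections, and a descent method may be drawn to a badly conditioned one. We prevent this by adding further random neurons at a sequence of finer scales.

### 1.1 Prior art

The related work falls into three groups.

**Nonsmooth nonconvex optimization.** The subgradient method converges asymptotically on network losses, with no known rate [8]. Goldstein points can be found with $O(\delta^{-1}\varepsilon^{-3})$ randomized queries [26, 6], and deterministically when the architecture is known [16]. Near-approximate stationarity is tractable under weak convexity [7], which ReLU losses lack. The closest positive result is due to Tian, Zhou and So [24]. It covers certain shallow models, with bounds that depend on instance-specific regularity constants. The bounds below involve no such constants.

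**Stationarity in ReLU networks.** Testing first-order optimality is co-NP-hard [23]. It becomes tractable when the active kinks are linearly independent [15, 25]. This kind of independence is generic for complementarity constraints [20], but genericity gives no bound on conditioning or running time. Treating activations as extra variables goes back at least to [3], and is used in [5] to obtain directional stationary points asymptotically. Our inner routine uses the same lifting.

**Random perturbation and smoothed analysis.** The framework is that of Spielman and Teng [22]. Etscheid and Röglin [11] balanced rank against a union bound to get a quasi-polynomial bound for local max-cut. Our halving lemma has a similar flavor. We also borrow random stopping from [14], the difference-of-convex iteration from [19], and random-walk perturbations from online learning [10]. Noise does not help with every task: exact verification of ReLU networks stays hard under it [21].

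### 1.2 This work

The paper has three main components.

1. A *quasi-polynomial method for every architecture*. It reaches near-approximate stationarity in the directional sense, which is stronger than the Clarke sense used in [17] (Theorem 1).

2. A *polynomial method for one hidden layer*, with any width and any number of samples. Its output is itself approximately stationary (Theorem 2).

3. A *hardness result* showing that neither guarantee extends to unperturbed networks, under standard complexity assumptions (Theorem 3).

## 2 Randomly perturbed ReLU networks

This section introduces the model and the algorithms. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

### 2.1 Problem statement

Consider parameters $\theta\in\mathbb R^p$ and $m$ ReLU gates. Given an offset $z\in\mathbb R^m$, the forward pass is
$$t_j=a_j(\theta,u_1,\dots,u_{j-1})+z_j,\qquad u_j=(t_j)_+,\qquad F(\theta;z)=\varphi(\theta,u),\tag{1}$$
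where $a=(a_1,\dots,a_m)$ and $\varphi$ are continuously differentiable. A training loss has this form, with one gate for each pair of a sample and a neuron. Weight sharing and skip connections are allowed. Max-pooling and the hinge loss can be written with further gates.

An adversary chooses $a$, $\varphi$ and a starting point $\theta^0$. A random offset $Z$ is then drawn once, and the objective is $F(\cdot;Z)$.

**Definition 1.** A point $\theta$ is *$\varepsilon$-stationary* for $f$ if the one-sided directional derivatives satisfy $f'(\theta;v)\ge-\varepsilon\|v\|$ for all $v$.

These derivatives exist for (1). The support function of the Clarke subdifferential dominates $f'(\theta;\cdot)$, so Definition 1 implies $\operatorname{dist}(0,\partial f(\theta))\le\varepsilon$. Networks often have trivial stationary points, such as zero weights. We therefore also require a loss of at most $F(\theta^0;Z)+\varepsilon$.

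Write $w(\theta;z)=(\theta,t,u)$ for the full forward pass, and define
$$\mathcal C=\{(\theta,t,u):u=t_+\},\qquad \Psi(\theta,t,u)=t-a(\theta,u).$$
The map $w\mapsto(\theta,\Psi(w))$ is a bijection from $\mathcal C$ to $\mathbb R^{p+m}$, and its inverse is the forward pass. We regard $\varphi$ as a function of $w$. Projection onto $\mathcal C$ splits into $m$ planar projections onto a union of two rays.

### 2.2 Nested anchored perturbation

The inner routine lets the offset vary, but penalizes its distance from a target $z$:
$$\Phi(w)=\varphi(w)+\psi(\Psi(w)-z),\qquad \psi(r)=2M\big(\sqrt{\mu^2+\|r\|^2}-\mu\big).$$
All numerical parameters are specified in Section 3.

> **Algorithm 1: Descend$(c,z)$**
> 1. Set $w=w(c;z)$.
> 2. Let $w^+$ be a projection of $w-\nabla\Phi(w)/(2\Lambda)$ onto $\mathcal C$.
> 3. If $\|w^+-w\|\le4\kappa/\Lambda$, return $w^+$. Otherwise set $w=w^+$ and go to Step 2.

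This routine finds a point that is approximately stationary for a slightly wrong offset. The error can be repaired if the nearby kinks are well conditioned.

The outer routine arranges this. It keeps an *anchor* $c$ and runs trials with simulated noise, moving the anchor whenever a trial ends far away. The true noise is used in a trial whose position is random.

> **Algorithm 2: NAP**
>
> *Search$(l,c,z)$:*
> 1. If $l=J+1$, return Descend$(c,z)$.
> 2. Draw $\tau$ uniformly from $\{1,\dots,T_l\}$.
> 3. For trials $i=1,\dots,\tau$:
>    - draw $\xi$ uniformly from the ball of radius $\rho_l$ in $\mathbb R^m$;
>    - let $w=(\theta,t,u)$ be the output of Search$(l+1,c,z+\xi)$;
>    - if $i<\tau$ and $\|\theta-c\|>R_l$, set $c=\theta$.
> 4. Return the last $w$.
>
> *Main.* The last trial of the top call, the last trial of the call that it makes, and so on form the *spine*. Draw the spine's perturbations $\xi_1,\dots,\xi_J$ in advance. Run Search$(1,\theta^0,Z-\sum_l\xi_l)$ with them, and output the parameter part $\bar\theta$ of the result.

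By construction, the final call to Descend has target $Z$.

### 2.3 A random-walk update for one hidden layer

Suppose that every $a_j$ is an affine function of $\theta$ alone. This covers one ReLU layer followed by any smooth trainable head.

Given an anchor $c$ and a reference offset $z_0$, let $(g,y)$ be the gradient of $\varphi$ in $(\theta,u)$ at $w(c;z_0)$. Replace by zero every $y_j$ with $|y_j|<R$, and form the local model
$$Q(\theta;x)=g^\top(\theta-c)+\sum_j y_j\,(a_j(\theta)+x_j)_++M^3\|\theta-c\|^2.$$

The concave gates are $I=\{j:y_j<0\}$. For $s\in\{0,1\}^I$, obtain $Q_s\ge Q$ by replacing each term $j\in I$ with $y_js_j(a_j(\theta)+x_j)$. The minimizer $\theta_s$ of $Q_s$ is found by a convex quadratic program, and it does not depend on $x_I$. The *pattern* of $(\theta,x)$ is the vector with entries $\mathbf 1[a_j(\theta)+x_j>0]$, $j\in I$.

> **Algorithm 3: NAP with a random walk**
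>
> *Walk$(c,z)$:*
> 1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw $\zeta_1,\dots,\zeta_\tau$ with independent uniform $\pm\gamma$ entries on $I$ and zeros elsewhere.
> 2. Set $x_0=z-\sum_i\zeta_i$, and let $s_0$ be the pattern of $(c,x_0)$.
> 3. For $i=1,\dots,\tau$, set $x_i=x_{i-1}+\zeta_i$, and let $s_i$ be the pattern of $(\theta_{s_{i-1}},x_i)$.
> 4. Return $\theta_{s_\tau}$.
>
> *Main.*
> 1. Draw $\xi$ uniformly from $[-\rho,\rho]^m$ and $\tau'$ uniformly from $\{1,\dots,T'\}$. Set $z_0=Z-\xi$ and $c=\theta^0$.
> 2. Repeat $\tau'-1$ times: draw a fresh copy $\xi'$ of $\xi$, compute $\theta=$ Walk$(c,z_0+\xi')$, and set $c=\theta$ if $F(\theta;z_0)\le F(c;z_0)-M^{-8}$.
> 3. Output Walk$(c,z_0+\xi)$.

## 3 Convergence analysis

We work in exact real arithmetic under two assumptions. All proofs are in the supplementary materials.

**Assumption 1.** The function $\varphi$ is nonnegative. The maps $\varphi$, $\nabla\varphi$, $\Psi$, $D\Psi$, $w(\cdot;\cdot)$ and $F(\cdot;\cdot)$ are $L$-Lipschitz, and $\mathbb E F(\theta^0;Z)\le L$.

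This concerns only the smooth pieces and the size of the slopes. It says nothing about how the kinks meet.

**Assumption 2.** For every $v\in\mathbb R^m$, the total variation distance between $Z$ and $Z+v$ is at most $\|v\|/\sigma$.

Both noise laws of [4] qualify. Independent $\mathcal N(0,c^2)$ offsets allow $\sigma=c$, and independent uniform offsets on $[-c,c]$ allow $\sigma=c/\sqrt m$.

For $\varepsilon,\delta,\eta\in(0,1]$, let
$$M=\big\lceil\max\{100,\ m,\ L,\ 1/\sigma,\ 1/\varepsilon,\ 1/\delta,\ 1/\eta\}\big\rceil.$$

### 3.1 Convergence for any architecture

Set $J=\lfloor\log_2m\rfloor+2$, $q=M^{-20}$, $\kappa=M^{-3}$, $\mu=q^{3J+1}$ and $\Lambda=3M^3/\mu$. With $R_0=1$, set for $1\le l\le J$
$$R_l=q^{J+l},\qquad \rho_l=M^{-6}R_l,\qquad T_l=M^7R_{l-1}/R_l.$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 takes at most $(1+F(\theta^0;Z))\,M^{O(\log 2m)}$ projected gradient steps. With probability at least $1-\eta$ over $Z$ and the algorithm, there is an $\varepsilon$-stationary point $\theta^*$ of $F(\cdot;Z)$ such that*
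$$\|\bar\theta-\theta^*\|\le\delta,\qquad F(\theta^*;Z)\le F(\theta^0;Z)+\varepsilon.$$

Consider a network of depth $D$ with weight decay and bounded offsets, and let $n$ bound its size and numerical data. Appendix E shows that one may take $L=n^{O(D)}$. The time is then $(n/(\sigma\varepsilon\delta\eta))^{O(D\log n)}$, which is quasi-polynomial up to polylogarithmic depth. By comparison, enumerating activation regions takes time exponential in the number of parameters.

### 3.2 Convergence for one hidden layer

Take $\delta=1$ in the definition of $M$. Set $R=M^{-5}$, $\rho=M^{-10}$, $\gamma=M^{-34}$, $T=M^{42}$ and $T'=M^{11}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and every $a_j$ is affine in $\theta$ alone. Algorithm 3 solves at most $M^{53}$ convex quadratic programs. With probability at least $1-\eta$, its output $\bar\theta$ is $\varepsilon$-stationary for $F(\cdot;Z)$ and satisfies $F(\bar\theta;Z)\le F(\theta^0;Z)+\varepsilon$.*

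## 4 Frozen random neurons: Removing degeneracy and hardness

### 4.1 Removing degeneracy

Suppose the kinks near an anchor satisfy $k$ approximate linear dependencies. For more than $k/2$ of them to survive at the next scale, the fresh noise must be close to an affine subspace of codimension above $k/2$. There are at most $(2m+1)^{k/2}$ relevant subspaces, however many activation patterns there are. Zooming in by a polynomial factor therefore halves $k$, and about $\log_2m$ zooms remove every dependency.

This argument needs the output to stay near an anchor that was chosen before the fresh noise was drawn. The simulated trials guarantee that.

With one hidden layer, only concave kinks cause trouble. Whenever the iterate is on such a kink or on its wrong side, one step of the walk gives an expected decrease of order $R\gamma$. The total decrease is bounded, so this happens rarely.

### 4.2 Hardness without perturbation

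**Theorem 3.** *Consider the single-neuron loss $f(\theta)=\frac12\sum_i((\theta^\top x_i)_+-y_i)^2$ on $\mathbb R^n$, with integer data of magnitude polynomial in $n$. It is NP-hard to find a point within $1/(10n^2)$ of a $1/(2n)$-stationary point of $f$.*

The perturbation changes the loss by at most $L\|Z\|$ everywhere. Thus an inverse-polynomial change of the objective turns an NP-hard task into a polynomial one. The proof of Theorem 3 combines the signed-cut encoding of [13] with the idea, from [1], of deciding a problem by the location of a local solution. Related oracle lower bounds for local guarantees appear in [18].

## 5 Remarks

The guarantees concern the perturbed loss, as is usual in smoothed analysis. The exponents are not optimized, and we make no claim of practical efficiency. Two questions remain open: whether Theorem 1 can be made polynomial, and whether the weaker Clarke version is tractable for unperturbed networks.

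---

# Supplementary materials

We first give supporting lemmas, then prove the three theorems, and finally verify Assumption 1 for networks. We use $M\ge100$ and $\sqrt m\le M/10$ throughout.

## A Supporting lemmas

For $w\in\mathcal C$, let $\mathcal T(w)$ be the cone of directions $d$ such that $w+sd\in\mathcal C$ for all small $s>0$. Near $w$, the set $\mathcal C$ coincides with $w+\mathcal T(w)$. This cone depends only on which $t_j$ are negative, zero or positive.

**Lemma 1.** *Let $w=(\theta,t,u)\in\mathcal C$ and $z=\Psi(w)$. Suppose that for some $y\in\mathbb R^m$,*
$$\langle\nabla\varphi(w)+D\Psi(w)^\top y,\ d\rangle\ge-\nu\|d\|\quad\text{for all }d\in\mathcal T(w).\tag{2}$$
*Then $\theta$ is $M\nu$-stationary for $F(\cdot;z)$.*

*Proof.* Let $w_s=w(\theta+sv;z)$. For small $s>0$ we have $w_s-w\in\mathcal T(w)$ and $\|w_s-w\|\le Ms\|v\|$. Since $\Psi(w_s)=z$, the change in $F$ equals the change in the smooth function $\varphi+y^\top\Psi$. By (2), it is at least $-M\nu s\|v\|-o(s)$. ∎

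**Lemma 2.** *Descend$(c,z)$ stops within $1+\Lambda F(c;z)/(8\kappa^2)$ steps. Its output $\bar w$, with parameter part $\bar\theta$, satisfies:*

*(a) $F(\bar\theta;z)+2\kappa\|\bar\theta-c\|\le F(c;z)+3M\mu$;*

*(b) condition (2) with $\nu=12\kappa$ and some $\|y\|\le2M$;*

*(c) $\|\Psi(\bar w)-z\|\le2\mu$.*

*Proof.* We have $\|\nabla\psi\|\le2M$, and $\nabla\psi$ is $(2M/\mu)$-Lipschitz. So $\nabla\Phi$ has Lipschitz constant at most $M+2M^2+2M^3/\mu\le\Lambda$.

The point $w^+$ minimizes $\langle\nabla\Phi(w),x-w\rangle+\Lambda\|x-w\|^2$ over $x\in\mathcal C$. Comparing with $x=w$ gives
$$\Phi(w^+)\le\Phi(w)-\tfrac\Lambda2\|w^+-w\|^2.$$
Every step but the last therefore lowers $\Phi$ by at least $2\kappa\|w^+-w\|\ge8\kappa^2/\Lambda$. Since $\Phi\ge0$ starts at $F(c;z)$, the step bound follows. Summing the decreases gives
$$\Phi(\bar w)+2\kappa\|\bar\theta-c\|\le F(c;z)+8\kappa^2/\Lambda.$$
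Let $r=\Psi(\bar w)-z$. Then $F(\bar\theta;z)\le\varphi(\bar w)+M\|r\|\le\Phi(\bar w)+2M\mu$, which proves (a).

At the last step, optimality gives $\langle\nabla\Phi(w)+2\Lambda(\bar w-w),d\rangle\ge0$ for $d\in\mathcal T(\bar w)$. Hence
$$\langle\nabla\Phi(\bar w),d\rangle\ge-3\Lambda\|\bar w-w\|\,\|d\|\ge-12\kappa\|d\|.$$
This is (b), with $y=\nabla\psi(r)$.

For (c), assume $r\ne0$ and let $w_s=w(\bar\theta;\,z+r-sr/\|r\|)$. By (b) and the Lipschitz bounds,
$$-12\kappa Ms-o(s)\le\Phi(w_s)-\Phi(\bar w)\le Ms-\|y\|s+o(s).$$
So $2M\|r\|/\sqrt{\mu^2+\|r\|^2}=\|y\|\le3M/2$, which gives $\|r\|\le2\mu$. ∎

**Lemma 3.** *Let $\xi$ be uniform in the ball of radius $\rho$ in $\mathbb R^m$. Let $P_W$ be the orthogonal projector onto a subspace of dimension $k\ge1$. For all $x$ and $r>0$,*
$$\Pr[\|P_W(\xi+x)\|\le r]\le(3\sqrt m\,r/\rho)^k.$$

*Proof.* Let $\omega_k$ be the volume of the unit $k$-ball. The probability is at most $(\omega_k\omega_{m-k}/\omega_m)(r/\rho)^k$. The unit $m$-ball contains the product of a $k$-ball of radius $(m+1)^{-1/2}$ and an $(m-k)$-ball of radius $(m/(m+1))^{1/2}$. Hence $\omega_k\omega_{m-k}/\omega_m\le\sqrt e\,(m+1)^{k/2}\le(3\sqrt m)^k$. ∎

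We use one published result, on column subset selection.

**Lemma 4** (Deshpande, Rademacher, Vempala and Wang [9]). *For every matrix $X$ and integer $r\ge0$, there are at most $r$ columns of $X$ such that the orthogonal projector $\Pi$ onto their span satisfies*
$$\|X-\Pi X\|_F\le\sqrt{r+1}\ \min_{\operatorname{rank}Y\le r}\|X-Y\|_F.$$

## B Proof of Theorem 1

Let $z_0$ be the offset of the top call, and put $z_l=z_0+\xi_1+\dots+\xi_l$. Then $z_J=Z$.

We analyze an *ideal experiment*. In it, $z_0$ has the law of the frozen noise and is independent of all the algorithm's coins, and $Z$ is defined to be $z_J$. Conditioning on the $\xi_l$ and applying Assumption 2 shows that the real and ideal experiments differ by at most $2M\rho_1$ in total variation. All probabilities below refer to the ideal experiment.

Let $c_l$ be the anchor of the spine trial at level $l$, and let $c_0=\theta^0$. Then $\xi_l$ is independent of
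$$\mathcal H_l=(z_0,\dots,z_{l-1},\ c_1,\dots,c_l).$$
Let $\bar w$ be the final output of Search.

### B.1 Descent and running time

Put $\rho_{J+1}=\mu$ and $\kappa_l=2\kappa-3(J+1-l)M^{-5}$. Note that $\kappa_l\ge\kappa$.

**Lemma 5.** *Every call Search$(l,c,z)$ returns parameters $\theta$ with*
$$F(\theta;z)+\kappa_l\|\theta-c\|\le F(c;z)+3M\rho_l.$$

*Proof.* For $l=J+1$ this is Lemma 2(a). Assume it for $l+1$. A level-$l$ trial with anchor $c'$ and output $\theta$ then satisfies
$$F(\theta;z)+\kappa_{l+1}\|\theta-c'\|\le F(c';z)+2M\rho_l+3M\rho_{l+1}\le F(c';z)+3M\rho_l.\tag{3}$$
Call the trial *far* if $\|\theta-c'\|>R_l$. In that case $3M\rho_l\le3M^{-5}\|\theta-c'\|$, so
$$F(\theta;z)+\kappa_l\|\theta-c'\|\le F(c';z).\tag{4}$$
Add (4) over the anchor moves, add (3) for the last trial, and use the triangle inequality. ∎

By (4), an anchor move never raises the loss at the offset of its own call. Passing from level $l$ to level $l+1$ raises it by at most $M\rho_l$. So every call to Descend starts at a loss of at most $F(\theta^0;Z)+1$. There are at most $\prod_lT_l=M^{O(J)}$ such calls, and $\Lambda/\kappa^2=M^{O(J)}$. Lemma 2 now gives the stated running time.

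### B.2 The output stays near every anchor

Let $E_l$ be the event $\|\bar\theta-c_l\|\le R_l$, and let $E=\bigcap_{l=1}^JE_l$.

**Lemma 6.** $\Pr[E]\ge1-3M^{-2}$.

*Proof.* Condition on the input $(c_{l-1},z_{l-1})$ of the spine call at level $l$. We may generate this call by running all $T_l$ trials and then choosing $\tau$ independently. The event $E_l$ fails exactly when trial $\tau$ is far. By (4), each far trial lowers the anchor's loss by at least $\kappa R_l$.

For $l=1$ there are at most $F(\theta^0;z_0)/(\kappa R_1)$ far trials. Taking expectations gives $\Pr[E_1^c]\le M^{-3}$.

For $l\ge2$, the event $E_{l-1}$ and (3) imply
$$F(c_l;z_{l-1})\ge F(\bar\theta;z_{l-1})-3M\rho_l\ge F(c_{l-1};z_{l-1})-2MR_{l-1}.$$
At most $1+2MR_{l-1}/(\kappa R_l)\le3M^4R_{l-1}/R_l$ far trials have an anchor whose loss is this large. Hence $\Pr[E_{l-1}\setminus E_l]\le3M^{-3}$. Summing over the $J\le M$ levels proves the lemma. ∎

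### B.3 The number of dependencies halves

Let $w_l=w(c_l;z_{l-1})$, which is determined by $\mathcal H_l$. By Lemma 2(c), on $E$ we have
$$\|\Psi(\bar w)-z_{l-1}\|\le2\rho_l+2\mu\le R_l,\qquad\|\bar w-w_l\|\le2MR_l.\tag{5}$$

Put $\lambda_l=q^l$ and $A=D\Psi(w_1)$. On $E$, the ball $\mathcal B$ of radius $3MR_1$ around $\bar w$ contains every $w_l$, and
$$\|D\Psi(w)-A\|\le5M^2R_1\le\lambda_J/2\quad\text{for }w\in\mathcal B.\tag{6}$$

In the coordinates $(t_j,u_j)$, the two branches of gate $j$ lie along the unit vectors $v_j^+=(1,1)/\sqrt2$ and $v_j^-=(1,0)$. We regard these as vectors in $\mathbb R^{p+2m}$.

Call gate $j$ *settled at level $l$* if $|t_j(w_i)|>3MR_i$ for some $i\le l$. For the first such $i$, let $v_j$ be $v_j^+$ or $v_j^-$ according to the sign of $t_j(w_i)$. By (5), the following hold on $E$.

- If $j$ is settled at level $l$, then $t_j(\bar w)$ and $t_j(w_l)$ both have that sign, and $|t_j(\bar w)|\ge MR_l$.
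- If $j$ is not settled at level $l$, then $|t_j(\bar w)|\le5MR_l$.

Let $V_l$ be the matrix whose orthonormal columns are the $p$ parameter directions and the vectors $v_j$ of the gates settled at level $l$. Define
$$G_l=AV_lV_l^\top A^\top.$$
Let $\mathcal N_l\subseteq\mathbb R^m$ be spanned by the eigenvectors of $G_l$ with eigenvalue below $\lambda_l^2$, and let $k_l=\dim\mathcal N_l$. All of these objects are determined by $\mathcal H_l$.

**Lemma 7.** *For $1\le l<J$, we have $\Pr[E\text{ and }k_{l+1}>k_l/2]\le M^{-3}$.*

*Proof.* Condition on $\mathcal H_l$ and write $k=k_l$. Since $G_{l+1}\succeq G_l$, the case $k=0$ is trivial. Let $\mathcal W$ be the family of subspaces that have dimension above $k/2$ and are of the form
$$\mathcal N_l\cap\{Av:v\in S\}^\perp,\qquad S\subseteq\{v_j^\pm:j\le m\},\quad|S|\le k/2.$$
Then $|\mathcal W|\le(2m+1)^{k/2}$. Let $b$ agree with $w_l$ on the gates not settled at level $l$, and be zero elsewhere. Both $\mathcal W$ and $b$ are fixed by $\mathcal H_l$.

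Suppose that $E$ holds and $k':=k_{l+1}>k/2$.

*Step 1: finding a subspace in $\mathcal W$.* Let $C$ have columns $Av_j$ for the gates newly settled at level $l+1$. Then $G_{l+1}=G_l+CC^\top$ and $\|C\|\le M$. Let $P$ project onto $\mathcal N_l$. Every unit vector $y\in\mathcal N_{l+1}$ satisfies
$$\|C^\top y\|\le\lambda_{l+1}\le q,\qquad\|y-Py\|\le\lambda_{l+1}/\lambda_l=q.$$
Hence $\|Py\|\ge1/2$ and $\|C^\top Py\|\le2Mq$. So $P\mathcal N_{l+1}$ is a $k'$-dimensional subspace of $\mathcal N_l$ on which $C^\top$ has norm at most $4Mq$.

Let $P'$ project onto this subspace. In the decomposition $PC=(P-P')C+P'C$, the first term has rank at most $k-k'$. The second has Frobenius norm at most $4M\sqrt m\,q$.

Apply Lemma 4 to $PC$ with $r=k-k'<k/2$. Let $W$ be the orthogonal complement, within $\mathcal N_l$, of the selected columns. Then $W\in\mathcal W$ and
$$\|P_WC\|\le4Mmq\le4M^2q,\qquad\|P_WAV_l\|\le\lambda_l\le q.\tag{7}$$

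*Step 2: the noise is nearly determined on $W$.* By the two properties of settled gates,
$$\bar w-w_l+b=V_l\alpha+\sum_{j\text{ newly settled}}\beta_jv_j+b',$$
where $b'$ is the part of $\bar w$ on the gates not settled at level $l+1$. The coefficients satisfy
$$\|\alpha\|\le2MR_l,\qquad\|\beta\|\le5\sqrt{2m}\,MR_l\le M^2R_l,\qquad\|b'\|\le M^2R_{l+1}.$$

Next, $\Psi(\bar w)-\Psi(w_l)=\xi_l+(\Psi(\bar w)-z_l)$. By (5) and (6),
$$\|\xi_l-A(\bar w-w_l)\|\le R_{l+1}+M\lambda_JR_l\le2MqR_l.$$
Combining these bounds with (7) gives
$$\|P_W(\xi_l+Ab)\|\le(2M+4M^4+M^3+2M)\,qR_l\le5M^{10}q\rho_l.\tag{8}$$

*Step 3: the union bound.* The vector $\xi_l$ is independent of $\mathcal H_l$. By Lemma 3, the probability that (8) holds for some $W\in\mathcal W$ is at most
$$\big((2m+1)\cdot2M^{11}q\big)^{k/2}\le(M^{-7})^{k/2}\le M^{-3}.\qquad∎$$

### B.4 Repairing the offset

We have $k_1\le m<2^{J-1}$. By Lemmas 6 and 7, with probability at least $1-4M^{-2}$ the event $E$ holds and $k_J=0$. Assume both. Then $AV_J$ has a right inverse $K$ with $\|K\|\le1/\lambda_J$.

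For $\|x\|\le4\mu$, define
$$\Gamma(x)=x-\big(\Psi(\bar w+V_JKx)-Z\big).$$
Here $\|V_JKx\|\le4\mu/\lambda_J\le R_J$, so the argument of $\Psi$ lies in $\mathcal B$. By (6), the derivative $D\Gamma=(A-D\Psi)V_JK$ has norm at most $1/2$. By Lemma 2(c), $\|\Gamma(0)\|\le2\mu$. So $\Gamma$ is a contraction of this ball into itself. Its fixed point $x$ gives a point $w^*=\bar w+V_JKx$ with
$$\Psi(w^*)=Z,\qquad\|w^*-\bar w\|\le R_J.$$

This correction does not change the unsettled gates. It moves each settled gate along its own branch by at most $R_J$, and such a gate has $|t_j(\bar w)|\ge MR_J$. Hence $w^*\in\mathcal C$ and $\mathcal T(w^*)=\mathcal T(\bar w)$.

Take $y$ from Lemma 2(b). Between $\bar w$ and $w^*$, the gradient of $\varphi+y^\top\Psi$ changes by at most $(M+2M^2)R_J\le\kappa$. So (2) holds at $w^*$ with $\nu=13\kappa$. By Lemma 1, the parameter part $\theta^*$ is $13M^{-2}$-stationary for $F(\cdot;Z)$, and $13M^{-2}\le\varepsilon$.

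Also $\|\theta^*-\bar\theta\|\le R_J\le\delta$. Lemma 5 gives
$$F(\theta^*;Z)\le F(\theta^0;Z)+MR_J+7M\rho_1\le F(\theta^0;Z)+\varepsilon.$$
In the real experiment, the failure probability is at most $4M^{-2}+2M\rho_1\le\eta$. This proves Theorem 1. ∎

## C Proof of Theorem 2

**Lemma 8.** *Fix $c$ and $z_0$, and let $\xi$ be uniform on $[-\rho,\rho]^m$. With probability at least $1-3M^{-2}$, the output $\theta$ of Walk$(c,z_0+\xi)$ is a local minimizer of $Q(\cdot;z_0+\xi)$ and satisfies $Q(\theta;z_0)\le Q(c;z_0)+M^{-8}$.*

*Proof.* We first change the experiment. Start the walk at $x_0=z_0+\xi$, and regard $x_\tau$ as the target. This changes the joint law of $x_0$, $\tau$ and the steps by at most
$$\mathbb E\Big\|\sum_{i\le\tau}\zeta_i\Big\|_1\Big/(2\rho)\le m\gamma\sqrt T/(2\rho)\le M^{-2}/2$$
in total variation. We may now run the walk for $T$ steps and choose $\tau$ independently.

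Let $U_i=Q_{s_i}(\theta_{s_i};x_i)$. Define
$$X_{i+1}=\sum_{j\in I}y_js_{i,j}\zeta_{i+1,j},\qquad D_{i+1}=(Q_{s_i}-Q)(\theta_{s_i};x_{i+1})\ge0.$$
The $X_i$ are martingale differences with variance at most $M^2\gamma^2$. Since $Q_{s_{i+1}}=Q$ at $(\theta_{s_i};x_{i+1})$,
$$U_{i+1}\le U_i+X_{i+1}-D_{i+1}.\tag{9}$$

Call time $i$ *bad* if $(2s_{i,j}-1)(a_j(\theta_{s_i})+x_{i,j})\le0$ for some $j\in I$. If time $i$ is not bad, then $Q(\cdot;x_i)=Q_{s_i}(\cdot;x_i)$ near $\theta_{s_i}$, so $\theta_{s_i}$ is a local minimizer. If it is bad, then with conditional probability at least $1/2$ the next step makes that expression at most $-\gamma$. In that case $D_{i+1}\ge|y_j|\gamma\ge R\gamma$.

We have $U_0\le Q(c;x_0)$. The non-quadratic part of $Q$ is $M^2$-Lipschitz in $\theta$ and $M$-Lipschitz in $x$. Therefore
$$U_T\ge\min_\theta Q(\theta;x_T)\ge Q(c;x_0)-M/4-M\|x_T-x_0\|.$$
Summing (9) and taking expectations gives $\sum_i\mathbb ED_i\le M$. Hence
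$$\Pr[\tau\text{ is bad}]\le\frac{2M}{R\gamma T}=2M^{-2}.$$

Finally, (9) and $Q\le Q_s$ give
$$Q(\theta_{s_\tau};z_0)-Q(c;z_0)\le2M\|\xi\|+\Big|\sum_{i\le\tau}X_i\Big|+M\|x_\tau-x_0\|.$$
The first term is at most $M^{-8}/5$. The other two have total expectation at most $M(1+\sqrt m)\gamma\sqrt T\le M^{-11}/5$. By Markov's inequality, they exceed $M^{-8}/2$ with probability at most $M^{-3}$. Adding the three error probabilities proves the lemma. ∎

We now prove the theorem. There are at most $TT'=M^{53}$ quadratic programs.

As in Appendix B, we may take $z_0$ to have the law of the frozen noise, independently of the coins, and define $Z=z_0+\xi$. This costs at most $M\sqrt m\rho\le M^{-8}$ in total variation.

The final call to Walk is then a uniformly chosen one of $T'$ trials. At most $M^8F(\theta^0;z_0)$ of these pass the test for moving the anchor. So the final call passes it with probability at most $M^{-2}$. Assume that it does not pass, and that the conclusion of Lemma 8 holds for it. The total failure probability is at most $5M^{-2}\le\eta$.

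Let $d=\|\bar\theta-c\|$. Rounding changes $y$ by at most $\sqrt mR\le MR/10$. Taylor's inequality for $\varphi$ therefore gives
$$F(\bar\theta;z_0)-F(c;z_0)\le Q(\bar\theta;z_0)-Q(c;z_0)-\tfrac12M^3d^2+\tfrac1{10}M^2Rd.$$
If $d>R$, the right side is at most $M^{-8}-M^3R^2/4\le-M^{-8}$, and the test would pass. So $d\le R$, and $\|w(\bar\theta;Z)-w(c;z_0)\|\le2MR$.

At $\bar\theta$, the directional derivatives of $F(\cdot;Z)$ and $Q(\cdot;Z)$ involve the same directional derivative of $u$. They differ only through the change in $\nabla\varphi$, the rounding and the quadratic term. Along a unit vector, the difference is at most
$$2M^3R+M^2R/10+2M^3R\le5M^{-2}\le\varepsilon.$$
Since $\bar\theta$ is a local minimizer of $Q(\cdot;Z)$, it is $\varepsilon$-stationary for $F(\cdot;Z)$.

The anchor's loss at $z_0$ never increases. Hence $F(\bar\theta;Z)\le F(\theta^0;Z)+3MR\le F(\theta^0;Z)+\varepsilon$. ∎

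## D Proof of Theorem 3

**A signed cut problem.** We adapt the twin construction for densest cut [2]. Take a Max-Cut instance with $N$ vertices, $e$ edges and target $K\ge1$. Add a twin for every vertex, and let $B=Ne+1$. Give each pair of the $2N$ vertices the weight
$$N^2\big(B\cdot\mathbf 1[\text{twins}]+\mathbf 1[\text{original edge}]\big)-(BN+K-\tfrac12).$$
Consider a nontrivial cut whose smaller side has $j$ vertices.

- If $j<N$, its weight is at most $N^2(Bj+e)-j(N+1)BN<0$.
- If $j=N$ and some pair of twins is not separated, its weight is at most $N^2(e-B)<0$.
- Otherwise its weight is $N^2(k-K+\frac12)$, where $k$ is the number of original edges cut.

Double all weights. Every nontrivial cut now has nonzero integer weight, and deciding whether some cut is positive is NP-hard.

**The training problem.** Name the vertices $0,\dots,n$ and the weights $c_{uv}$. Use the conventions $\theta_0=0$ and $e_0=0$. For each pair, create the two samples $\pm(e_u-e_v)$, both with label $c_{uv}$. Up to a constant, $f=g-h$, where
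$$g(\theta)=\tfrac12\sum_{u<v}(\theta_u-\theta_v)^2,\qquad h(\theta)=\sum_{u<v}c_{uv}|\theta_u-\theta_v|.$$
Note that $h(\theta)$ is the integral over $s$ of the weight of the cut $\{u:\theta_u>s\}$, and that $\|\nabla g(\theta)\|\le(n+1)\|\theta\|$. Let $\varepsilon=1/(2n)$.

*No cut is positive.* Then $h(\theta)\le-\|\theta\|_\infty$. For $\theta\ne0$,
$$f'(\theta;-\theta)=h(\theta)-2g(\theta)\le-\|\theta\|/\sqrt n<-\varepsilon\|\theta\|.$$
So the origin is the only $\varepsilon$-stationary point.

*Some cut is positive.* Let $S$ be its side that does not contain vertex $0$. Then $f'(0;\mathbf 1_S)\le-1$, so the origin is not $\varepsilon$-stationary.

Now let $\theta\ne0$ be $\varepsilon$-stationary. Let $S'$ be the set of its largest coordinates if these are positive, and the set of its smallest coordinates otherwise. Near $\theta$, the function $h$ is affine along $\pm\mathbf 1_{S'}$, and its slope is a nonzero integer. Stationarity in both directions forces
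$$|\nabla g(\theta)^\top\mathbf 1_{S'}|\ge1-\varepsilon\sqrt n\ge1/2.$$
Hence $\|\theta\|\ge1/(4n^2)$.

In both cases a stationary point exists, because $f$ is coercive. A point within $1/(10n^2)$ of an $\varepsilon$-stationary point has norm at most $1/(10n^2)$ exactly when no cut is positive. Finding one therefore decides unweighted Max-Cut, which is NP-hard [12]. ∎

## E Verifying Assumption 1 for networks

Products of weights and activations are not globally Lipschitz. We remove this obstacle by changing the network only outside the region that matters.

Consider a network of depth $D$ with weight decay $\alpha\|\theta\|^2$, where $\alpha>0$. Let the loss be nonnegative and twice continuously differentiable, with polynomially bounded value and first two derivatives. The squared, logistic and cross-entropy losses qualify. Suppose that $\|Z\|_\infty\le1$ and $F(\theta^0;Z)\le F_0$. Put
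$$b=1+\sqrt{(F_0+1)/\alpha},$$
and let $n\ge2$ bound $p$, $m$, $b$, $\alpha$, and the size and entries of the data.

Let $\chi_b$ be a smooth, odd, nondecreasing function that is the identity on $[-b,b]$ and is bounded by $b+1$. Choose it with first and second derivatives bounded by an absolute constant. Let $b'=n^{O(D)}$ exceed every activation that can arise from parameters bounded by $b+1$ and offsets bounded by $1$.

In the formulas for $a$ and $\varphi$, replace each $\theta_i$ by $\chi_b(\theta_i)$ and each $u_j$ by $\chi_{b'}(u_j)$. The new maps have first and second derivatives bounded by $n^{O(D)}$. Each layer amplifies a change in earlier activations by at most $n^{O(1)}$. So Assumption 1 holds with $L=n^{O(D)}$.

The new objective equals the original one on $[-b,b]^p$, which contains $\theta^0$. Outside the interior of this cube it is at least $\alpha b^2>F_0+1$. The point $\theta^*$ of Theorem 1 has loss at most $F_0+1$, so it lies in the interior. It is therefore $\varepsilon$-stationary for the original perturbed network.

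For Theorem 2, make the replacements in $\varphi$ only. The maps $a_j$ stay affine, and the same argument applies. The loss in Theorem 3 needs no weight decay: it suffices to clip the activations in $\varphi$, since one clipped activation already pushes the loss above $F_0+1$ when $b'$ is a large enough polynomial.
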